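# The Near-Optimality of Laziness on Random Roadmaps with Independent Collisions or Polyhedral Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many edge evaluations are needed to certify a shortest path on the standard sampling-based roadmap. The roadmap has $n$ uniform samples in a cube of fixed dimension $d\ge2$, and a connection radius $r\to0$ that is at least a large constant times $(\ln n/n)^{1/d}$. All bounds hold with high probability. If edges are collision-free independently with a fixed probability $p<1$, then Lazy Shortest Path (LazySP) with the forward edge selector evaluates $O(r^{-d}/p^2)$ edges, however large $n$ is. Our main result is a matching lower bound, which holds even for algorithms that know every collision in advance. For $p\le1/2$, the two bounds differ by a factor that depends only on $d$. For fixed $p$, every edge selector is within $O(\ln^{d-1}(1/r))$ of optimal. If collisions come instead from a fixed polyhedral scene that blocks the straight route but admits a path, the optimum is $\Theta(n^2r^{d+1})$. LazySP attains it given only a bound on the scene's complexity.

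## I. Introduction

A sampling-based motion planner replaces the configuration space by a graph called a *roadmap*. In the standard construction, $n$ configurations are drawn at random, and two are joined when they are within distance $r$ [1, 2]. Testing an edge for collision is expensive, so lazy planners postpone the test [3]. Dellin and Srinivasa [4] unified these planners in the class *LazySP*. Its members repeatedly compute a shortest path that has not been ruled out, and an *edge selector* chooses which of its edges to evaluate, or *query*.

Haghtalab, Mackenzie, Procaccia, Salzman and Srinivasa [5] studied the query complexity of this class. They showed that an omniscient selector, one that knows all collisions, is optimal on every instance. When edges are collision-free independently with probability $p$, they proved that *connective* selectors use $O(n/p)$ queries, and conjectured the same for all selectors under suitable tie-breaking. Their matching lower bound uses a chain of parallel edges, and they also built a graph on which every LazySP algorithm is suboptimal. Neither graph resembles a roadmap. This leaves the following question.

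> *On the roadmaps that planners build, how many queries does a shortest path require, and does LazySP use more?*

We answer it in two settings. Our benchmark is the omniscient optimum for the realized instance. Throughout, the dimension $d\ge2$ is fixed, $r\to0$, and $r$ is at least a large constant times $(\ln n/n)^{1/d}$, the order used by PRM\* [2]. All bounds hold with high probability.

Section III treats the *deterministic* setting, with fixed polyhedral obstacles that block the straight route but admit a path. The optimum is $\Theta(n^2r^{d+1})$, which is $\tilde\Theta(n^{1-1/d})$ at the smallest radius. A selector that knows only a bound on the complexity of the obstacles attains it.

Section IV treats the *probabilistic* setting of [5], with fixed $p\in(0,1)$ and no other obstacles. It contains our main results. Let $k$ be the distance from source to target divided by $r$.

- Connective selectors use $O(k^d/p^2)$ queries. The bound does not grow when samples are added at a given radius.
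- Every correct algorithm needs $\Omega(k^d/p^2)$ queries. For $p\le1/2$ the constant depends only on $d$.
- Every selector, including bisection, uses $O(k^d\ln^{d-1}k)$ queries, with a constant depending on $d$ and $p$.
- If an approximately shortest path suffices, the query complexity drops from $\Theta(k^d)$ to $\Theta(k)$ at a sharp threshold in the approximation factor.

Earlier optimality results use other benchmarks. Mandalika, Salzman and Srinivasa [6] prove that forward LazySP is optimal among algorithms that grow a shortest-path tree. Bhardwaj et al. [7] give Bayesian guarantees when a path may be certified by inference from the prior. Haeupler et al. [8] prove that bidirectional Dijkstra is instance-optimal when the graph itself must be discovered. Bialkowski et al. [9] save collision checks using a stronger oracle, which reports distances to obstacles. Angel et al. [10] count the queries needed to find *some* path in a percolated grid. Our lower bounds place no restriction on how queries are chosen.

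## II. The Model

Fix $d\ge2$ and distinct points $s,t\in(0,1)^d$. The vertices of the roadmap $G$ are $s$, $t$, and $n$ independent uniform points of $[0,1]^d$. Vertices at distance at most $r$ are joined by an edge of that Euclidean length. Almost surely, distinct paths with the same endpoints have distinct lengths. Put
$$k=\|s-t\|/r,\qquad D=nr^d .$$
Every theorem assumes that, as $n\to\infty$,
$$r\to0\quad\text{and}\quad D\ge\gamma\ln n, \tag{1}$$
where $\gamma$ is large enough in terms of the fixed parameters ($d$, and $p$ or the scene). Thus $k\to\infty$ and $k^d=O(n)$. We write *whp* for "with probability tending to 1."

The collision-free edges form a subgraph $G'$. An algorithm is given $G$ and may query whether an edge is in $G'$. Let $Q_y$ and $Q_n$ be the queried edges that are, and are not, in $G'$. As in [5], a *correct* algorithm may return a path only if the path lies in $Q_y$ and is a shortest $s$–$t$ path of $G-Q_n$. Let $\mathrm{OPT}(G,G')$ be the least number of queries that permits this. It bounds the cost of every correct algorithm from below, including omniscient ones. In all our settings, a collision-free path exists whp.

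LazySP computes the shortest $s$–$t$ path $P$ of $G-Q_n$. It returns $P$ if $P\subseteq Q_y$. Otherwise it queries the unqueried edge of $P$ chosen by the selector, and repeats. A selector sees $G$ and the previous answers. It is *connective* if the chosen edge always joins two components of the graph formed by $Q_y$.

The *forward* selector takes the first unqueried edge of $P$, and it is connective. Indeed, once it verifies a path from $s$ to a vertex, that path remains the unique shortest one, so no other edge into the vertex is queried.

## III. The Deterministic Setting

Let the obstacle set $\mathcal O$ be a union of at most $b$ polyhedra, each an intersection of at most $b$ closed halfspaces. An edge is in $G'$ if its segment avoids $\mathcal O$. Samples inside $\mathcal O$ stay in the roadmap, since edge queries are the planner's only access to the obstacles.

A certificate must block a wall of edges, and the boundary of $\mathcal O$ supplies one. The task is to reach this boundary without verifying long stretches of free space. We use Littlestone's halving algorithm [11].

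Consider all labelings of the edges induced by obstacle sets of complexity $b$. Predict each edge by majority vote. After a wrong prediction, and only then, discard the labelings that disagree with the answer. The *voting selector* acts on a path $P$ as follows.

1. If some unqueried edge of $P$ is predicted to collide, let $e$ be the first one. Query its predecessor on $P$ if that edge exists and is unqueried. Otherwise query $e$.
2. If there is no such edge, query the first unqueried edge of $P$.

**Theorem 1.** *Fix $\mathcal O$ as above. Suppose that the segment $st$ meets the interior of $\mathcal O$, and that a curve in $(0,1)^d\setminus\mathcal O$ joins $s$ to $t$. Under (1), whp both $\mathrm{OPT}(G,G')$ and the cost of LazySP with the voting selector are $\Theta(n^2r^{d+1})$. So is the cost with the forward selector if $r\ge n^{-1/(d+1)}$. The constants depend on the scene.*

*Proof.* Divide the cube into equal cells of side between $\epsilon r/2$ and $\epsilon r$, for a small constant $\epsilon$. By the Chernoff bound, whp every cell has between $M$ and $4M$ samples, where $M=\Theta(D)$.

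Given a polygonal $s$–$t$ curve of length $L$, mark points along it at spacing $r/2$, and choose any sample from the cell of each mark. This gives an $s$–$t$ walk in $G$ that stays within $r$ of the curve and has length at most $(1+4\sqrt d\,\epsilon)(L+r)$. In particular, $G'$ has an $s$–$t$ path of length at most a constant $L_0$.

For the lower bound, note that $\mathcal O$ contains a ball centered on the segment $st$. Hence, for some $\delta>0$, every collision-free path has length at least $\|s-t\|+\delta$. Choose $0<\beta<\delta/4$ so that the $2\beta$-neighborhood of the segment lies in the cube and the $2\beta$-balls around $s$ and $t$ avoid $\mathcal O$.

Consider the curves $s\to s+y\to t+y\to t$, where $\|y\|\le\beta$ and $y$ ranges over a grid of spacing $3r$ perpendicular to $st$. There are $\Omega(r^{1-d})$ of them. For small $\epsilon$, every associated walk is shorter than $\|s-t\|+\delta$. It must therefore contain an edge of $Q_n$, necessarily along its middle leg. A random choice of samples uses any given edge of that leg with probability at most $M^{-2}$. Different curves use disjoint cells along their middle legs, so
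$$|Q_n|=\Omega(r^{1-d}M^2)=\Omega(n^2r^{d+1}).$$

For the upper bounds, call an edge *near* if it has an endpoint within $3r$ of $\partial\mathcal O$. There are $O(r^{1-d}D^2)=O(n^2r^{d+1})$ near edges. A colliding edge with an endpoint outside $\mathcal O$ is near. The forward selector therefore queries only near edges and the at most $n+1$ edges of a tree, which proves its bound.

Now take the voting selector. Whether a segment meets $\mathcal O$ is a semialgebraic condition of bounded complexity in boundedly many parameters. A family of $N$ polynomials of bounded degree in boundedly many variables has $N^{O(1)}$ sign patterns [12]. So there are $n^{O(1)}$ labelings, and $O(\ln n)$ wrong predictions. The correctly predicted queries are of three kinds.

- A colliding edge queried under rule 1 starts at $s$ or at the end of a verified edge. It is therefore near.
- A free predecessor queried under rule 1 changes neither $P$ nor the predictions. The next query is $e$, which is either of the first kind or wrongly predicted.
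- Rule 2 keeps scanning the same path until a prediction is wrong or the algorithm stops. So there are $O(\ln n)$ scans.

Suppose a scan verifies an edge $uv$ that is not near, and $vw$ is the next edge of $P$. These two edges have total length greater than $r$, since otherwise $uw$ would be a collision-free shortcut. As $P$ has length at most $L_0$, each scan verifies $O(1/r)$ edges that are not near. The total cost is $O(r^{1-d}D^2+r^{-1}\ln n)=O(n^2r^{d+1})$. ∎

## IV. The Probabilistic Setting

Fix $p\in(0,1)$. Each pair of vertices is independently *open* with probability $p$, and *closed* otherwise. The graph $G'$ consists of the open edges. Below, $c$ and $C$ denote positive constants that depend only on $d$, while $C_p$ may also depend on $p$. Their values may change between occurrences.

As samples are added, shortest paths become straighter, and the region in which they compete becomes thinner. The thinning exactly offsets the higher density, so the region always holds about $k^d/p$ vertices. This gives the upper bounds. The harder part is to show that a certificate needs a number of edges proportional to the volume of this region.

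### A. Rescaling

Let $m=d-1$ and $a=D^{-1/m}$, so $a\to0$. Put $s$ at the origin and $t$ on the first axis, and write points as $(rx,\,raz)$ with $x\in\mathbb R$ and $z\in\mathbb R^m$. In the coordinates $(x,z)$, the samples have density 1, $s=(0,0)$ and $t=(k,0)$.

A step with displacement $(\Delta x,\Delta z)$ is an edge if $\Delta x^2+a^2|\Delta z|^2\le1$. Its *excess* is
$$w_a=a^{-2}\Big(\sqrt{\Delta x^2+a^2|\Delta z|^2}-\Delta x\Big)\ \ge0,$$
and we set $w_a=\infty$ for non-edges. Excess adds along paths, and an $s$–$t$ path $P$ has length $r(k+a^2w_a(P))$. Let $\Lambda_p$ and $\Lambda_1$ be the least excess of an $s$–$t$ path in $G'$ and in $G$, respectively.

Define also $w_0=|\Delta z|^2/(2\Delta x)$ if $0<\Delta x<1$, and $w_0=\infty$ otherwise. Then $w_a\le w_0$ on edges, and $w_a\to w_0$ as $a\to0$ unless $\Delta x\in\{0,1\}$. A sequence of points with finite $w_0$ is a *monotone path*.

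If a path has $w_a\le W$, where $0\le a\le1$, its total displacement satisfies
$$\Delta x\ge-a^2W/2,\qquad|\Delta z|^2\le2|\Delta x|W+a^2W^2. \tag{2}$$
For $a>0$, this holds because the chord is no longer than the path. For $a=0$, it is the Cauchy–Schwarz inequality.

We replace the samples by a unit-rate Poisson process $\Pi$ on $\mathbb R\times\mathbb R^m$. To justify this, consider the points within Euclidean distance $\sqrt a+\sqrt r$ of the segment $st$. This region has volume $v\to0$ in the cube. The total variation distance between $\mathrm{Bin}(n,v)$ and $\mathrm{Poisson}(nv)$ is at most $v$ [13], so the two models can be coupled to agree there whp. The region contains all $s$–$t$ paths of excess $O(k)$, which are the only paths our conclusions concern. Whp it also contains the edges queried in Claim 3(b).

For union bounds over points we use Mecke's formula [14]. It says that the expected number of tuples of distinct points with a given property is the integral, over positions, of the probability that the property holds when those points are added.

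Our basic construction is the *bridge* between points $u$ and $v$ with $h=\Delta x\ge1/2$. Let $N=\lceil4h\rceil$ and $\ell=h/N\in[1/6,1/4]$. For $0<i<N$, the $i$th *window* is the slab $|x-x_u-i\ell|\le\ell/4$. Starting from $u$, choose in each window the point closest in $z$ to the line $uv$, among those forming an open pair with the previous point. In the last window, require an open pair with $v$ as well. All windows are at least $1/8$ away from $u$ and $v$ in the $x$-coordinate.

**Claim 1.** *For fixed $u$ and $v$, the bridge is an open monotone path with $w_0\le|\Delta z|^2/(2h)+Y$, where:*

*(a) $\mathbb EY^2\le C_ph^2$, and $Y\le Cp^{-2/m}h$ with probability tending to 1 as $h\to\infty$;*

*(b) $\Pr[Y>C_p(h+\tau^2)]\le6he^{-\tau}$ for all $\tau\ge1$;*

*(c) if $|\Delta z|\le h/a$, the bridge is a path of $G'$ except with probability $4hn^{-10}$.*

*Proof.* Let $\zeta_i\in\mathbb R^m$ be the offset of the $i$th point from the line, with $\zeta_0=\zeta_N=0$. Each step has $\Delta x_i\in[1/12,3/8]$. When we expand the squares, the cross terms cancel, so
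$$w_0=\frac{|\Delta z|^2}{2h}+\sum_i\frac{|\zeta_i-\zeta_{i-1}|^2}{2\Delta x_i}\le\frac{|\Delta z|^2}{2h}+Y,\qquad Y=24\sum_i|\zeta_i|^2 .$$
Given the earlier choices, the candidates in a window form a Poisson process of rate $p$, or $p^2$ in the last window. Hence $|\zeta_i|^m\le C\xi_i/p$, with $p^2$ in place of $p$ in the last window, for independent standard exponentials $\xi_i$. Part (a) follows, using the law of large numbers.

For (b), we have $|\zeta_i|^2\le C_p(1+\xi_i^2)$ and
$$\mathbb E\exp\Big(\frac{\xi^2\mathbf 1[\xi\le\tau]}{2\tau}\Big)\le1+\frac{\mathbb E[\xi^2e^{\xi/2}]}{2\tau}=1+\frac8\tau .$$
Markov's inequality and a union bound over the events $\xi_i>\tau$ give $\Pr[\sum_i\xi_i^2>16N+2\tau^2]\le Ne^{-\tau}$.

For (c), we have $\Pr[|\zeta_i|>1/(4a)]\le e^{-cp^2D}\le n^{-10}$. If no offset is that large, every step has $\Delta x_i\le3/8$ and $a|\Delta z_i|\le7/8$, so it is an edge. ∎

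### B. Upper Bounds

The bridge from $s$ to $t$ shows that whp
$$\Lambda_1\le\Lambda_p\le Ak,\qquad A=Cp^{-2/m}. \tag{3}$$
Every path considered by LazySP has excess at most $\Lambda_p$. By (2), whp all these paths lie in
$$\mathcal R=[-k/2,\,3k/2]\times\{|z|\le2\sqrt A\,k\}.$$
Whp this region contains at most $Ck^d/p$ vertices.

**Theorem 2.** *Fix $p\in(0,1)$. Under (1), LazySP with a connective selector makes at most $Ck^d/p^2$ queries whp.*

*Proof.* We apply the argument of [5] inside $\mathcal R$. The verified edges form a forest, so whp there are fewer than $N=Ck^d/p$ of them. Each answer is positive with probability $p$, independently of the earlier ones. Whp, $\lceil2N/p\rceil$ such trials include at least $N$ successes. ∎

An arbitrary selector may verify cycles, so this argument does not extend to it. We show instead that no selector is ever offered a steep edge. The proof parallels the logarithmic velocity bound of Khanin, Khmelev and Sobolevskii [15] for action minimizers.

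**Theorem 3.** *Fix $p\in(0,1)$. Under (1), whp at most $C_pk^d\ln^{d-1}k$ edges lie on a shortest $s$–$t$ path of some graph $H$ with $G'\subseteq H\subseteq G$. In particular, this bounds the cost of LazySP for all selectors simultaneously.*

*Proof.* Measure Euclidean lengths in units of $r$. Apply Claim 1 to each pair of vertices of $\mathcal R$, in coordinates aligned with that pair, with $\tau=(2d+2)\ln k$. There are $O(k^{2d})$ pairs in expectation. So whp every pair at distance $h\ge1$ is joined in $G'$ by a path of length at most
$$h+C_pa^2(h+\ln^2k). \tag{4}$$

We show that every edge in question has $|\Delta z|\le C_p\ln k$. All edges have $|\Delta z|\le1/a$, so we may assume that $a\ln k$ is below a small constant depending on $d$ and $p$.

Parametrize the shortest path of $H$ by arclength on $[0,L]$, where $L\le2k$, and let $\phi$ be its unit tangent. For an interval $I$, let $\phi_I$ be the mean of $\phi$ on $I$. The chord of $I$ has length $|I||\phi_I|$. Define the *defect* of $I$ as $|I|(1-|\phi_I|)$. By the triangle inequality, enlarging $I$ cannot decrease its defect.

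Suppose the chord of $I$ has length at least 3. Extend $I$ to the nearest vertices on both sides. The resulting subpath is shortest in $H\supseteq G'$, and its chord has length at least 1. By (4), the defect of $I$ is at most $C_pa^2(|I|+\ln^2k)$, and hence at most $|I|/4$.

Halve $[0,L]$ repeatedly until the intervals have length in $[6,12)$. By induction, every interval obtained has a chord of length at least 3, because a half of $I$ has a chord of length at least $|I|/2-|I|/4$. All these intervals therefore satisfy
$$\sigma_I^2:=\frac1{|I|}\int_I|\phi-\phi_I|^2=1-|\phi_I|^2\le C_pa^2\Big(1+\frac{\ln^2k}{|I|}\Big).$$
The mean of $\phi$ on a half of $I$ is within $\sigma_I$ of $\phi_I$. Along any nested sequence of these intervals, $\sum\sigma_I\le C_pa\ln k$.

Since $\phi_{[0,L]}$ is parallel to $st$, the component of $\phi$ perpendicular to $st$ has mean norm at most $C_pa\ln k$ on each smallest interval. An edge meets at most two such intervals. Hence $|\Delta z|\le C_p\ln k$.

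Finally, by the Poisson tail bound, whp every vertex of $\mathcal R$ has at most $C_p\ln^mk$ neighbors with such a displacement. ∎

For fixed $p$, the bound is $O(n)$ when $D\ge\ln^{d-1}k$. So the conjecture of [5] holds on these roadmaps in that range, which covers every radius allowed by (1) when $d=2$.

### C. The Detour Caused by Collisions

The lower bound rests on two facts. Removing all closed edges raises the least excess by $\Omega(k)$. Removing any $o(k^d)$ of them raises it by only $o(k)$. To compare these quantities, we need the exact linear growth rate of the excess. The definitions below also apply to $p=1$, where every pair is open.

The *anchor* $u(i,y)$ is the point of $\Pi$ in the slab $|x-i|\le1/20$ whose $z$-coordinate is closest to $y$. Its offset from $y$ has all moments finite, and exceeds $1/(4a)$ with probability at most $n^{-10}$. A bridge's windows avoid the slab of an anchor at either end, so Claim 1 applies conditionally on the anchors.

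For integers $i<j$, let $X^p_{ij}$ be the least $w_0$ of an open monotone path from $u(i,0)$ to $u(j,0)$. This array is nonnegative, subadditive, stationary and ergodic, and it is integrable by Claim 1. Kingman's theorem [16] states that, for such an array, there is a constant $\kappa_p$ with
$$X^p_{0T}/T\to\kappa_p\quad\text{almost surely and in }L^1 .$$
This constant depends only on $d$ and $p$, and is nonincreasing in $p$.

**Claim 2.** $\kappa_p\ge cp^{-2/m}$.

*Proof.* Choose $\beta$ with $p(2\pi/\beta)^{m/2}=e^{-2}$. The integral of $pe^{-\beta w_0}$ over all possible steps is then at most $e^{-2}$. Consider open paths that start in $\{|x|\le1/20,\ |z|\le T\}$, have at least $T$ steps, and have $w_0\le T/\beta$. Their expected number is at most $CT^me^T\sum_{j\ge T}e^{-2j}$, which tends to 0. Hence $\kappa_p\ge1/\beta$. ∎

The next claim builds $\Omega(k^{d-1})$ parallel, nearly optimal routes. Delaying any one of them significantly takes $\Omega(k)$ closed edges.

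**Claim 3.** *For every $\epsilon>0$ there is $c'=c'(d,p,\epsilon)>0$ such that whp:*

*(a) for every set $F$ of at most $c'k^d$ closed edges, $G-F$ has an $s$–$t$ path of excess at most $(\kappa_1+\epsilon)k$;*

*(b) $G'$ has an $s$–$t$ path of excess at most $(\kappa_p+\epsilon)k$, which can be found and verified with $O(k)$ queries.*

*Proof.* It suffices to prove the claim for small $\epsilon$, with $C_p\epsilon$ in place of $\epsilon$. Fix $T$ with $\mathbb EX^q_{0T}\le(\kappa_q+\epsilon)T$ for both $q\in\{p,1\}$.

For $|y|\le\epsilon k$, the *lane* at $y$ is the cylinder $|z-y|<R$. Consider the anchors $u_i=u(iT,y)$ with $\epsilon k\le iT\le(1-\epsilon)k$. Let $B_i$ be the value of $w_0$ on the bridge from $u_i$ to $u_{i+1}$. Let $Z_i^1$ be the smaller of $B_i$ and the least $w_a$ of a monotone path of $G$ from $u_i$ to $u_{i+1}$ inside the lane. Define $Z_i^p$ in the same way using $G'$.

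A fixed monotone path lies in the lane for large $R$, and its excess tends to $w_0$ as $a\to0$. Since $Z_i^q\le B_i$, dominated convergence lets us fix $R$ so that $\mathbb EZ_i^q\le(\kappa_q+2\epsilon)T$ for all small $a$.

Call the lane *good* if:

1. the bridges between consecutive anchors are paths of $G'$;
2. the bridges from $s$ to the first anchor and from the last anchor to $t$ are paths of $G'$ of excess at most $C_p\epsilon k$;
3. $\sum_iZ_i^q\le(\kappa_q+3\epsilon)k$ for both $q$, and $\sum_iB_i^2\le C_pTk$.

Each lane is good with probability $1-o(1)$, uniformly in $y$. Conditions 1 and 2 follow from Claim 1. For condition 3, terms whose indices differ by at least 2 are independent. Apply Chebyshev's inequality to the $Z_i^q$, and the law of large numbers to the $B_i^2$, whose law does not depend on $a$.

For (a), take the disjoint lanes with $y\in2R\,\mathbb Z^m$ and $|y|\le\epsilon k$. There are $M\ge c(\epsilon k/R)^m$ of them. By Markov's inequality, whp at least half are good. Given any $F$, some good lane then contains at most $2|F|/M$ edges of $F$.

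In that lane, concatenate the paths defining the $Z_i^1$, replacing each one that meets $F$ by the corresponding bridge. Bridges are open, so they avoid $F$. By Cauchy–Schwarz, the replacements add at most
$$\Big(\frac{2|F|}{M}\sum_iB_i^2\Big)^{1/2}\le\epsilon k$$
to the excess, provided $c'$ is small enough. Adding the two end bridges proves (a).

For (b), use the lane at $y=0$ and the paths defining the $Z_i^p$. Whp this lane has $O(k)$ edges with $0\le x\le k$. Query all of them. Construct the bridges by testing the points of each window in order of offset. There are $O(k)$ windows, and each takes a geometric number of tests. ∎

We next bound the excess from below. We use a block argument in the style of Grimmett and Kesten [17], together with the shear invariance of quadratic costs, as in Bakhtin, Cator and Khanin [18].

For an integer $T\ge10$, an *$(i,y)$-crossing* is a path of points of $\Pi$ inside the strip $iT\le x<(i+1)T$ such that:

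- its first point has $x<iT+1$ and $|z-y|_\infty\le T/2$;
- its last point has $x\ge(i+1)T-1$.

**Claim 4.** *Let $p\in(0,1]$ and $\epsilon>0$. The probability that an open $(0,0)$-crossing has $w_0\le(\kappa_p-\epsilon)T$ tends to 0 as $T\to\infty$.*

*Proof.* By (2), both endpoints of such a crossing have $|z|\le C_pT$. Fix $\delta>0$. There is a family of lines $z=y+\sigma x$, of size independent of $T$, such that any two such endpoints lie within $\delta T$ of a common line.

The shear $(x,z)\mapsto(x,z-y-\sigma x)$ preserves the law of $\Pi$. It also preserves $w_0(P)-|\Delta z|^2/(2\Delta x)$ for every monotone path $P$ with total displacement $(\Delta x,\Delta z)$. By a union bound over the lines, it suffices to rule out crossings whose endpoints have $|z|\le\delta T$ and for which $w_0\le(\kappa_p-\epsilon+3\delta^2)T$.

Let $J=\lceil\delta T\rceil$. Apply Claim 1(b) with $\tau=T^{1/3}$, and take a union bound over the possible endpoints, of which there are $O(T^m)$ in expectation. With probability tending to 1, every possible first point has a bridge from $u(-J,0)$ with $w_0\le C_p\delta T$. Likewise, every possible last point has such a bridge to $u(T+J,0)$.

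A crossing as above would then give $X^p_{-J,T+J}\le(\kappa_p-\epsilon+C_p\delta)T$. For small $\delta$, the probability of this tends to 0 by the definition of $\kappa_p$. ∎

The following claim says that a short path cannot seek out rare local configurations in many strips. Its constant $\delta$ does not depend on $T$.

**Claim 5.** *For every $\eta\in(0,1)$ there is $\delta=\delta(d,A,\eta)>0$ with the following property. Fix $T$. For $i\in\mathbb Z$ and $y\in T\mathbb Z^m$, let $\mathcal B_{i,y}$ be an event of probability at most $\delta$, determined by the points and pairs inside strip $i$. Then whp every $s$–$t$ path of $G$ with excess at most $Ak$ contains, for at least $(1-\eta)k/T$ indices $i$, an $(i,y_i)$-crossing of excess at most $3AT/\eta$ such that $\mathcal B_{i,y_i}$ does not occur.*

*Proof.* Let $N=\lfloor k/T\rfloor-1$. For $1\le i\le N$, take the first vertex of the path with $x\ge(i+1)T$, and the last vertex before it with $x<iT$. The part strictly between them is an $(i,y_i)$-crossing for some $y_i\in T\mathbb Z^m$. These crossings occur in order along the path.

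Let $W_i$ be the excess between the starts of crossings $i-1$ and $i$, using $s$ and $y_0=0$ for index 0. By (2), this part of the path has $|\Delta z|\le T+1+W_i$. Since $\sum_iW_i\le Ak$,
$$\sum_i|y_i-y_{i-1}|_1/T\le C(A+1)N.$$
So there are at most $e^{KN}$ possible sequences $(y_i)$, where $K$ depends only on $d$ and $A$.

For a fixed sequence, the events $\mathcal B_{i,y_i}$ are independent. The probability that at least $\eta N/3$ of them occur is at most $2^N\delta^{\eta N/3}$. For small $\delta$, a union bound rules this out for all sequences whp. Finally, at most $\eta k/(3T)$ of the crossings have excess above $3AT/\eta$. ∎

We can now identify the growth rates and separate them. Strict inequalities of this type go back to van den Berg and Kesten [19]. Here the reason is that a locally shortest path is determined by its endpoints, so it is very unlikely to be open.

**Claim 6.** *In probability, $\Lambda_p/k\to\kappa_p$ and $\Lambda_1/k\to\kappa_1$. Moreover, $\kappa_p>\kappa_1$.*

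*Proof.* The upper bounds are in Claim 3. For the rest, fix $T$ and $W$. By (2), all $(0,0)$-crossings with $w_a\le W$ for some $a\le1$ lie in one bounded region. Almost surely there are finitely many candidate sequences of points there, and $w_a\to w_0$ on each. Consequently,
$$\limsup_{a\to0}\Pr[\text{an open crossing has }w_a\le W]\le\Pr[\text{an open crossing has }w_0\le W].$$

Let $\mathcal B_{i,y}$ be the event that an open $(i,y)$-crossing has $w_a\le(\kappa_p-\epsilon)T$. By Claim 4, its probability is below $\delta$ once $T$, and then $n$, are large. Claim 5 and (3) give $\Lambda_p\ge(1-\eta)(\kappa_p-\epsilon)k$ whp. The same argument applies to $\Lambda_1$, and both limits follow.

For the strict inequality, take $\eta=1/2$ and $g>0$. Now let $\mathcal B_{i,y}$ be the event that some open $(i,y)$-crossing with $w_a\le6AT$ cannot be improved by at least $g$ using a path of $G$ that has the same endpoints and stays in the strip.

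Let $a\to0$, and then $g\to0$. Since there are finitely many candidates, the limiting probability is at most that of the following event: some open $(0,0)$-crossing with $w_0\le6AT$ minimizes $w_0$ among *all* monotone paths between its endpoints.

These minimizers are almost surely unique. Indeed, of two distinct monotone paths with the same endpoints, one contains a point that the other omits, and its cost is strictly convex in that point's $z$-coordinate. So $\Pi$ determines one candidate for each pair of endpoints. The expected number of pairs is at most $C_pT^{2m}$, and each candidate has at least $T-2$ steps. The event therefore has probability at most $C_pT^{2m}p^{T-2}$.

Choose $T$ large and then $g$ small, so that $\Pr[\mathcal B_{i,y}]\le\delta$ for all large $n$. By Claim 5, whp the shortest path of $G'$ has at least $k/(2T)$ disjoint pieces, each of which can be improved by $g$ in $G$. Thus $\Lambda_1\le\Lambda_p-gk/(2T)$, and $\kappa_p-\kappa_1\ge g/(2T)$. ∎

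### D. The Lower Bound

Claims 3 and 6 already give a lower bound of order $k^d$. To obtain the factor $1/p^2$, we show that for small $p$ each lane carries about $1/p^2$ interchangeable edges per step.

**Theorem 4.** *For every $p_1<1$ there is $c_1=c_1(d,p_1)>0$ such that, for every fixed $p\in(0,p_1]$, under (1), whp*
$$\mathrm{OPT}(G,G')\ge c_1k^d/p^2 .$$

*Proof.* It suffices to show that whp, for every set $F$ of at most $c_1k^d/p^2$ closed edges, $G-F$ has an $s$–$t$ path of excess less than $\Lambda_p$. Let $\eta>0$ be a small constant depending only on $d$, chosen below.

*Case 1: $\eta\le p\le p_1$.* Couple the models so that every pair closed at parameter $p$ is closed at parameter $\eta$. Apply Claim 3(a) at parameter $\eta$, with $\epsilon=(\kappa_{p_1}-\kappa_1)/2$. By Claim 6, $\epsilon>0$ and $\Lambda_p/k\to\kappa_p\ge\kappa_1+2\epsilon$. The resulting constant depends only on $d$ and $p_1$.

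*Case 2: $p<\eta$.* Put $\lambda=p^{-1/m}$ and $M=\lceil\eta/p\rceil$. Consider the slabs $|x-i/2|\le1/20$ with $\eta k\le i/2\le(1-\eta)k$. Fix $y$ with $|y|\le\eta\lambda k$, and order the points of each slab by their offset $|z-y|$. The first $M$ points form the *core* of the slab. Let $\rho_i$ be their largest offset.

We build $M$ vertex-disjoint open paths, called *rails*, starting at the core points of the first slab. In each later slab, the rails take turns choosing the first unused point that forms an open pair with their previous point.

The rank of a chosen point is at most $M$ plus a geometric variable of mean $1/p$, and it is independent of the offsets. The offset of the point of rank $j$ has fourth moment at most $Cj^{4/m}$. The offsets in different slabs are independent, and identically distributed after the first slab. By the law of large numbers, (1) and Claim 1, the following hold with probability $1-o(1)$, uniformly in $y$.

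1. $\sum_i\rho_i^4\le C\eta^{4/m}\lambda^4k$.
2. The sum of $|z-y|^4$ along a rail, averaged over the rails, is at most $C\lambda^4k$.
3. All core and rail offsets are at most $1/(4a)$, so any two such points in consecutive slabs are adjacent in $G$.
4. Every rail is joined to $s$ and to $t$ by bridges in $G'$ of excess at most $C\eta\lambda^2k$.

Call $y$ *good* if these conditions hold. Take $y$ on a grid of spacing $2\lambda/\eta$, so that the lanes $|z-y|<\lambda/\eta$ are disjoint. Whp at least $c(\eta^2k)^m$ of them are good. If $c_1$ is small in terms of $\eta$ and $d$, then for every admissible $F$ some good lane contains at most $\eta^2kM^2$ edges of $F$.

Fix this lane. Choose a uniformly random rail and, independently, a uniformly random core point in each slab. The gap between two consecutive slabs involves four chosen points and four edges across it. Call the gap *blocked* if one of the points lies outside the lane or one of the edges lies in $F$.

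The rail edge is open. Each of the other three edges is uniform on a set of $M^2$ edges. Together with conditions 1 and 2, this bounds the expected number of blocked gaps by
$$3\eta^2k+C\eta^4k\le C\eta^2k.$$

Form a path as follows. Use the rail point in the first slab, in the last slab, and in every slab next to a blocked gap. Use the core point in all other slabs. Add the two end bridges. This path crosses every blocked gap on the rail, so it avoids $F$.

The excess of its middle part is at most $C$ times the sum of its squared offsets. By Cauchy–Schwarz, its expected total excess is at most
$$C\eta^{2/m}\lambda^2k+C(\eta^2k\cdot\lambda^4k)^{1/2}+C\eta\lambda^2k\le C(\eta^{2/m}+\eta)\lambda^2k .$$
Claim 2 gives $\kappa_p\ge c\lambda^2$. So we can choose $\eta$, depending only on $d$, to make this at most $\kappa_pk/2$. Some outcome of the random choices attains this bound, which is less than $\Lambda_p$ whp by Claim 6. ∎

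Together, Theorems 2 and 4 show that for fixed $p\le1/2$, the forward selector is whp within a factor depending only on $d$ of the omniscient selector. It does not even need to know $p$.

### E. A Threshold for Approximate Paths

Call an algorithm *$\alpha$-correct* if it returns a verified path whose length is at most $\alpha$ times the $s$–$t$ distance in $G-Q_n$.

**Theorem 5.** *Fix $p\in(0,1)$ and $\theta\ge0$, assume (1), and let*
$$\alpha=1+\theta(\kappa_p-\kappa_1)D^{-2/(d-1)} .$$
*If $\theta<1$, whp every $\alpha$-correct algorithm, even an omniscient one, makes $\Omega(k^d)$ queries. If $\theta>1$, there is an $\alpha$-correct algorithm that makes $O(k)$ queries whp, without advance knowledge of $G'$. Both bounds are tight, with constants depending on $d$, $p$ and $\theta$.*

*Proof.* Paths of excess $\kappa k$ and $\kappa'k$ have length ratio $1+(\kappa-\kappa')a^2+O(a^4)$, and $a^2=D^{-2/(d-1)}$. Take $\epsilon=|1-\theta|(\kappa_p-\kappa_1)/3$.

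Let $\theta<1$. By Claim 6, whp every verified path has excess at least $(\kappa_p-\epsilon)k$. If $|Q_n|\le c'k^d$, Claim 3(a) gives a path in $G-Q_n$ of excess at most $(\kappa_1+\epsilon)k$. The ratio of the two lengths exceeds $\alpha$, so the algorithm cannot stop. Theorem 2 gives the matching upper bound.

Let $\theta>1$. Use Claim 3(b) to verify a path of excess at most $(\kappa_p+\epsilon)k$. Whp $\Lambda_1\ge(\kappa_1-\epsilon)k$, so this path is within a factor $\alpha$ of the distance in $G$. The algorithm checks this without queries, and runs LazySP if any step fails. Every $s$–$t$ path has at least $k$ edges, which gives the matching lower bound. ∎

## V. Discussion

**Independence matters.** Under independent collisions, adding samples at a given radius does not change the order of the query complexity. With a solid obstacle, Theorem 1 shows that it grows quadratically in $n$. Random fields of small obstacles lie between these cases, and our results do not cover them.

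**How much can a selector gain?** For fixed $p$, no selector improves on the forward selector by more than a constant factor, and none is worse by more than $O(\ln^{d-1}k)$. We do not know whether this logarithmic factor is necessary. We have not optimized the dependence on $d$, so the constants may matter in practice.

**Rare collisions.** Our lower bound is uniform as $p\to0$, in the sense of Theorem 4, but its constant deteriorates as $p\to1$. In that regime an omniscient algorithm can go straight to the few closed edges, while any other algorithm needs about $1/(1-p)$ queries to find each one. The optimal policy is then the more appropriate benchmark. We leave open whether LazySP is within a factor of it that does not depend on $p$.
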